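# Linear convergence of an interior point method in function space for state constrained elliptic control with a regular active set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study primal interior point path-following, with one Newton step per barrier parameter, for a distributed elliptic control problem with pure state constraints in up to three dimensions. The method is known to converge in function space, but no rate has been established. We prove linear convergence from a start near the central path, provided that the barrier has order $5/3<q<3$ and that the active set is a nondegenerate region with $C^2$ boundary. Under the same assumptions, iterates that stay in a neighborhood of the central path cannot converge superlinearly, even with pointwise damping.

**Keywords** Interior point methods in function space · State constraints · Rate of convergence · Free boundary

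**Mathematics Subject Classification** 90C51 · 49M15 · 35R35

## 1 Introduction

A path-following method is efficient if its homotopy parameter $\mu$ can be reduced by a fixed factor at a bounded cost. For optimal control with pure state constraints this is hard to establish in function space, because the Lagrange multiplier is only a measure. Schiela [13, Theorem 5] proved that there is *some* sequence $\mu_k\to0$ for which the primal barrier method, with one Newton step per parameter, converges with error $O(\sqrt{\mu_k})$. His theorem gives no rate for $\mu_k$. From experiments with the logarithmic barrier he suggested that the method converges linearly, and superlinearly if a pointwise damping step is added [13, Sect. 8].

Linear or superlinear rates are known when the multipliers are functions. We refer to [14,17] for control constraints and to [11] for a fixed Lavrentiev regularization. For pure state constraints, Kruse and Ulbrich [8] smooth the constraint and use self-concordance. Their complexity estimates concern the perturbed problem with a fixed smoothing parameter; see [7] for a variable one. Azmi and De Marchi [3] bound the number of proximal gradient steps of a barrier method under assumptions on the barrier path. For other variational problems, Loisel [9] counts Newton steps of a discretized barrier method under a reverse Hölder hypothesis, and Keith, Qin and Reyes Rivas [6] obtain linear rates for a proximal point method for the obstacle problem under assumptions on the free boundary. We are not aware of a bound $O(\log(1/\varepsilon))$ on the total number of Newton steps for an unregularized state constrained elliptic problem.

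The aim of this paper is to prove such a bound for the unmodified algorithm of [13], applied to the elliptic model problem of [13, Sect. 2.3]. We assume that the barrier has order $5/3<q<3$, which includes the inverse barrier $q=2$, and that the solution has a regular active set (Assumption 1). For smooth data it suffices that the active set is a smooth region inside the domain and that strict complementarity holds on it. Theorem 3 shows that one may then take $\mu_k=\sigma^k\mu_0$ with a fixed $\sigma<1$. These hypotheses are restrictions. We claim no rate in the full abstract setting of [13], and the logarithmic barrier is not covered.

Our analysis rests on one quantity: the norm of the inverse Jacobian in an $L_\infty$-norm that is scaled by the distance of the state to its bound. Scaled $L_\infty$-norms were proposed in [13, Remark 7], where the lack of a corresponding regularity theory was identified as the obstacle. We prove that this quantity is bounded independently of $\mu$. The equation is of fourth order and has a boundary layer with two length scales, so no maximum principle is available. We use instead the blow-up technique of Simon [16], combined with a weighted positivity inequality for $\Delta^2$ of the kind introduced by Maz'ya, cf. [10,15].

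The same boundary layer limits the speed of the method. Theorem 5 shows, under the same assumptions, that $\mu_{k+1}/\mu_k$ is bounded away from zero whenever the iterates remain in a neighborhood of the central path. This holds with and without pointwise damping.

## 2 A state constrained elliptic control problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smoothly bounded domain, and let $\alpha>0$, $y_d\in L_2(\Omega)$ and $\underline y\in C(\overline\Omega)$. We consider

$$
\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad -\Delta y+y=u,\quad \partial_ny|_{\partial\Omega}=0,\quad y\ge\underline y. \tag{1}
$$

The letters $c,C$ denote positive constants that do not depend on barrier parameters, iteration indices or points of $\overline\Omega$. We write $X\approx Y$ for $cY\le X\le CY$.

### 2.1 Elimination of the control

The operator $A=1-\Delta$ is an isomorphism from $H=\{y\in H^2(\Omega):\partial_ny=0\}$ onto $L_2(\Omega)$, and $H$ is densely embedded in $C(\overline\Omega)$. We equip $H$ with the scalar product

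$$a(v,z)=\alpha(Av,Az)+(v,z)$$

and the norm $\|\cdot\|_a$. The associated differential operator is $L=\alpha(1-\Delta)^2+1$.

The *slack* of a state $y$ is $s=y-\underline y$, and it carries the same indices as $y$. A continuous $y$ is *strictly feasible* if $s>0$ on $\overline\Omega$. The unique solution $(y_*,u_*)$ of (1) is characterized by feasibility and

$$
a(y_*,z)-(y_d,z)=\int z\,d\lambda_*\qquad\forall z\in H, \tag{2}
$$

where $\lambda_*\ge0$ is a measure supported in the active set $K=\{s_*=0\}$, cf. [4].

### 2.2 Regular active sets

Let $\delta$ be the signed distance to $\Gamma=\partial K$, negative inside $K$.

**Assumption 1**

1. $K\subset\Omega$ is the closure of a nonempty open set with $C^2$ boundary.
2. Near $K$ we have $\underline y\in W^{4,\infty}$ and $y_d\in L_\infty$. There we set $f=L\underline y-y_d$.
3. $\lambda_*=f\,1_K\,dt+g_\Gamma\,dS_\Gamma$, where $f\approx1$ on $K$ and $g_\Gamma\approx1$ on $\Gamma$.
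4. $s_*\approx\delta_+^3$ on $\overline\Omega$.

This assumption holds throughout Sects. 3–6. Cubic detachment is the typical behavior at regular free boundary points of fourth order obstacle problems, cf. [2]. For smooth data, conditions 3 and 4 reduce to strict complementarity.

**Proposition 1** *Suppose that condition 1 holds, that $\Gamma$ is smooth, that $\underline y$ and $y_d$ are smooth near $K$, and that $f>0$ on $K$. Then Assumption 1 is satisfied.*

*Proof* Near $K$ we have $Ls_*+f=\lambda_*$. Outside $K$ the right hand side vanishes, and $s_*=\partial_ns_*=0$ on $\Gamma$. By elliptic regularity [1], $s_*$ is smooth up to $\Gamma$ from outside. Since $Ls_*$ is a measure, it contains no double layer. Hence $\partial_n^2s_*=0$ on $\Gamma$, and $\lambda_*$ has the stated form with $g_\Gamma=\alpha\partial_n^3s_*\ge0$.

If $g_\Gamma(b)=0$, then the tangential gradient of $g_\Gamma$ vanishes at $b$ as well. In normal coordinates the equation then reduces to $\alpha\partial_n^4s_*(b)=-f(b)<0$, which contradicts $s_*\ge0$. Thus $g_\Gamma>0$, and condition 4 follows from Taylor's formula and compactness. □

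Every smooth region $K\subset\Omega$ occurs as such an active set. Take $\underline y=0$. Let $y_*=\delta_+^3$ near $K$, continued as a smooth positive function that is constant near $\partial\Omega$. Set $y_d=-1$ on $K$ and $y_d=Ly_*$ elsewhere. Then (2) holds with $f=1$ on $K$ and $g_\Gamma=6\alpha$.

## 3 A pointwise estimate for fourth order inequalities

In this section we prove an estimate that will be applied both to the central path and to the linearized problem. For $0\le r\le1$ let

$$a_r(v,z)=\int\alpha(\Delta-r^2)v\,(\Delta-r^2)z+r^4vz,$$

with differential operator $L_r$. Up to a factor, this is the form $a=a_1$ in coordinates with length unit $r$.

A *weight* is a nonnegative $C^2$ function. For an open set $G$, a measure $P\ge0$ and a function $F\ge0$, we study functions $v\in H^2_{loc}(G)$ with

$$
a_r(v,\omega v)+\int\omega\,dP\le\int\omega F\qquad\text{for all weights }\omega\in C_c^2(G). \tag{3}
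$$

We call $v$ a *subsolution* if (3) holds with $r=0$, $P=0$ and $F=0$.

### 3.1 Local estimates and a Liouville theorem

**Lemma 1**

*(i) For a smooth cutoff function $\chi$ with compact support in $G$ and any $v\in H^2_{loc}(G)$,*

$$
\|\chi^2v\|_{H^2}^2\le C_\chi\Big(a_r(v,\chi^4v)+C_\chi\int_{\operatorname{supp}\chi}v^2\Big). \tag{4}
$$

*This also holds for $v\in H$ and $r=1$ if $\chi$ is constant near $\partial\Omega$.*

*(ii) If $v$ satisfies (3), $B_{2R}\subset G$ and $rR\le1$, then*

$$
\int_{B_R}\big(|D^2v|^2+R^{-2}|\nabla v|^2\big)+P(B_R)\le C\int_{B_{2R}}\big(R^{-4}v^2+F\big). \tag{5}
$$

*(iii) Suppose that on every relatively compact open subset of $G$, for large $n$, the functions $v_n$ are uniformly bounded and satisfy (3) with $r_n\to r$ and $\|F_n\|_{L_1}\to0$. Then a subsequence converges locally uniformly and weakly in $H^2_{loc}$. Its limit satisfies (3) with $P=0$ and $F=0$.*

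*Proof* With $A_r=\Delta-r^2$, the product rule gives

$$A_rv\,A_r(\chi^4v)\ge\tfrac12\big(A_r(\chi^2v)\big)^2-C(\chi^2|\nabla v|^2+v^2)$$

on $\operatorname{supp}\chi$. Integrating $v\Delta(\chi^2v)$ by parts, we bound $\int\chi^2|\nabla v|^2$ by $\varepsilon\|\Delta(\chi^2v)\|_{L_2}^2+C_\varepsilon\int_{\operatorname{supp}\chi} v^2$. The $H^2$-estimate for the Laplacian yields (4), and (5) follows by scaling.

For (iii) we use (5) and the compact embeddings of $H^2$ into $H^1$ and into the continuous functions. In $a_{r_n}(v_n,\omega v_n)$ the term $\alpha\int\omega(\Delta v_n)^2$ is weakly lower semicontinuous, and all other terms converge. □

Next, let either $D$ be an open half-space with boundary $\Sigma$ and $r=0$, or let $D=\Omega\setminus K$, $\Sigma=\Gamma$ and $r=1$. In both cases $\delta$ denotes the distance to $\Sigma$ in $D$. Let $\xi_\tau=\xi(\delta/\tau)$, where $\xi$ is a smooth cutoff with $\xi=0$ on $[0,1]$ and $\xi=1$ on $[2,\infty[$.

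If $z\in H^2(\mathbb R^d)$ has compact support in $D\cup\Sigma$, then $\xi_\tau z\to z$ in $H^2$ by Hardy's inequality. So if the zero extension of $v$ across $\Sigma$ is locally in $H^2$, the inequality $a_r(v,\omega v)\le0$ extends to weights whose support meets $\Sigma$.

**Lemma 2** *Let $v$ satisfy (3) in $D$ with $P=0$ and $F=0$, and let $|v|\le C\delta^\gamma$ with $\gamma>1$. Then the zero extension of $v$ is in $H^2$ near every point of $\Sigma$.*

*Proof* Let $\chi$ be a cutoff function supported near a point of $\Sigma$. We apply (5) on balls of radius $\tau/4$ and obtain

$$
\int_{\{\tau<\delta<2\tau\}\cap\operatorname{supp}\chi}|D^iv|^2\le C\tau^{2\gamma+1-2i},\qquad i=0,1,2. \tag{6}
$$

Since $\gamma>1$, summation over dyadic strips shows that

$$
\int_{D\cap\operatorname{supp}\chi}\delta^{-j}|D^iv||D^{i'}v|<\infty\qquad\text{if } i,i'\le2,\quad i+i'+j\le3. \tag{7}
$$

We take $\omega=\chi^4\varphi(\delta)$ with $\varphi(\delta)=1-e^{-\delta/\varepsilon}$. This weight is admissible, and the integrations by parts below produce no boundary terms. Indeed, if we insert the factor $\xi_\tau$, then by (6) and $\varphi\le\delta/\varepsilon$ the additional terms are $O(\tau^{2\gamma-2})$ for fixed $\varepsilon$.

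Set $n=\nabla\delta$ and $\beta=-\varphi''(\delta)>0$, so that $\nabla\beta=-\beta n/\varepsilon$. Uniformly in $\varepsilon$ we have $|\varphi^{(j)}(\delta)|\le C\delta^{-j}$ for $j\le3$, and $D^2\omega=-\chi^4\beta\,n\otimes n+O(\delta^{-1})$. We write $O(1)$ for terms that are bounded by (7) uniformly in $\varepsilon$. Integration by parts gives

$$
\begin{aligned}
\alpha^{-1}a_r(v,\omega v)&=\int\omega(\Delta v)^2+\Delta\omega\,(|\nabla v|^2+v\Delta v)-2D^2\omega(\nabla v,\nabla v)+O(1)\\
&=\int\omega(\Delta v)^2+\chi^4\beta\big(2(\partial_nv)^2-|\nabla v|^2-v\Delta v\big)+O(1)\\
&=\int\omega(\Delta v)^2+\chi^4\beta\big(2(\partial_nv)^2-\varepsilon^{-1}v\,\partial_nv\big)+O(1).
\end{aligned}
$$

Since $\operatorname{div}n$ is bounded, one more integration by parts shows

$$\int\chi^4\beta\,\varepsilon^{-1}v\,\partial_nv=\tfrac12\int\chi^4\beta\,\varepsilon^{-2}v^2+O(1).$$

We can therefore complete the square:

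$$0\ge\int\omega(\Delta v)^2+2\int\chi^4\beta\Big(\partial_nv-\frac v{2\varepsilon}\Big)^2+O(1).$$

Letting $\varepsilon\to0$ gives $\chi^2\Delta v\in L_2(D)$. Hence $z=\chi^2v$ satisfies $\Delta z\in L_2(D)$. By (6), $\|\Delta(\xi_\tau z)-\xi_\tau\Delta z\|_{L_1}\le C\tau^{\gamma-1}\to0$. So the zero extension of $z$ has its Laplacian in $L_2(\mathbb R^d)$ and belongs to $H^2(\mathbb R^d)$. □

The next proof follows Maz'ya's method of power weights and logarithmic coordinates, cf. [10,15].

**Lemma 3** *Let $v$ be a subsolution in a half-space whose zero extension lies in $H^2_{loc}(\mathbb R^d)$. If $|v|\le C(1+|x|)^{\gamma'}$ with $0<\gamma'<3/2$, then $v=0$.*

*Proof* We may assume $d=3$ by adding dummy variables $x''$, since the additional term $\int v\,\Delta v\,\Delta_{x''}\omega$ vanishes. We first show

$$
\int\Delta z\,\Delta(|x|^{-2}z)\ge2\int|x|^{-6}z^2\qquad\forall z\in C_c^\infty(\{x_3>0\}). \tag{8}
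$$

Write $z=|x|^{3/2}\phi(\tau,\vartheta)$ with $\tau=\log|x|$ and $\vartheta=x/|x|$ in the upper hemisphere $S_+$. Let $E=\partial_\tau^2+\Delta_S$. With norms in $L_2(\mathbb R\times S_+)$, the left hand side of (8) equals

$$
\begin{aligned}
&\int\big(E\phi+4\phi_\tau+\tfrac{15}4\phi\big)\big(E\phi-\tfrac14\phi\big)\\
&\quad=\|\phi_{\tau\tau}\|^2+2\|\nabla_S\phi_\tau\|^2+\|\Delta_S\phi\|^2-\tfrac72\|\phi_\tau\|^2-\tfrac72\|\nabla_S\phi\|^2-\tfrac{15}{16}\|\phi\|^2.
\end{aligned}\tag{9}
$$

The first two Dirichlet eigenvalues of $S_+$ are $2$ and $6$. The first is simple, and its normalized eigenfunction $\phi_1$ is a multiple of $\vartheta_3$. The squared cosine of the angle between $\phi_1$ and the constants is $3/4$. Hence every $w\in H_0^1(S_+)$ with mean zero satisfies $(w,\phi_1)^2\le\frac14\|w\|^2$, and so $\|\nabla_Sw\|^2\ge5\|w\|^2$.

We apply this to $w=X_i\phi$, where $X_1,X_2,X_3$ are the infinitesimal rotations. They are skew-adjoint, commute with $\Delta_S$, and satisfy $\sum X_i^2=\Delta_S$. Summation over $i$ gives $\|\Delta_S\phi\|^2\ge5\|\nabla_S\phi\|^2$. Moreover, $\|\nabla_S\phi_\tau\|^2\ge2\|\phi_\tau\|^2$ and $\|\nabla_S\phi\|^2\ge2\|\phi\|^2$. Thus (9) is at least $(3-\frac{15}{16})\|\phi\|^2$, which proves (8).

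Now place the half-space at $\{x_3>1\}$, and let $\chi$ be a standard cutoff for $B_R\subset B_{2R}$. By density, (8) holds for $z=\chi^2v$. Its left hand side differs from $\int\Delta v\,\Delta(|x|^{-2}\chi^4v)\le0$ only by terms supported in $B_{2R}\setminus B_R$. With (5) we conclude

$$\int_{B_R}|x|^{-6}v^2\le CR^{-2}\int_{B_{2R}}\big(|D^2v|^2+R^{-2}|\nabla v|^2+R^{-4}v^2\big)\le CR^{2\gamma'-3}.$$

The right hand side tends to zero as $R\to\infty$. □

### 3.2 A uniform bound with two length scales

For $0<\ell\le h$ we define the local length scale

$$
\rho=\max\{\ell,\ \delta,\ \min\{-\delta,h\}\}. \tag{10}
$$

It equals $\ell$ in the layer $|\delta|\le\ell$, it equals $h$ where $\delta\le-h$, and it equals $|\delta|$ elsewhere. Since $\rho$ is 1-Lipschitz, it is comparable to $\rho(t)$ on $B(t,\rho(t)/2)$. We set $Q_t=B(t,\rho(t)/4)\cap\Omega$.

**Theorem 1** *Let $1<\gamma<3/2$ and $M\ge1$. There are $C,h_0>0$ with the following property. Let $0<\ell\le h\le h_0$ and $\eta>0$. Let $v\in H$ satisfy the inequality in (3) with $r=1$ for all weights $\omega\in C^2(\overline\Omega)$ that are constant near $\partial\Omega$. Assume that*

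*(a) $\int_{Q_t}F\le\eta^2\rho(t)^{2\gamma-4+d}$ for all $t\in\overline\Omega$,*

*(b) $h^{-4}v^2\,dt\le M\,dP$ on $K$,*

*(c) for all $b\in\Gamma$ and $R\ge\ell$ with $B(b,3R)\subset\Omega$,*

$$\ell^{-4}\int_{B(b,R)\cap\{|\delta|<\ell\}}v^2\le M\Big(\int_{B(b,3R)}|D^2v|^2+P(B(b,3R))\Big).$$

*Then $|v|\le C\eta\rho^\gamma$ on $\overline\Omega$.*

*Proof* Suppose not. By homogeneity there is a sequence of instances with $h_n\to0$, $\eta_n\to0$ and $\max|v_n|/\rho_n^\gamma=1$. Let the maximum be attained at $t_n$, and set $r_n=\rho_n(t_n)$. After passing to a subsequence, one of four cases occurs.

*Case 1: $r_n\ge c>0$.* Then $\delta(t_n)=r_n$ for large $n$, and $\rho_n=\delta$ eventually on each compact subset of $\overline\Omega\setminus K$. We apply Lemma 1, using (4) near $\partial\Omega$. We obtain a limit $v\ne0$ on $\overline\Omega\setminus K$ with $|v|\le\delta^\gamma$, $\partial_nv|_{\partial\Omega}=0$, and $a(v,\omega v)\le0$ for the admissible weights that vanish near $K$. By Lemma 2 its zero extension belongs to $H$. Taking $\omega=\xi_\tau$ and $\tau\to0$ gives $a(v,v)\le0$, a contradiction.

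In the other cases $r_n\to0$. We use coordinates $t=b_n+r_nO_nx$, with a center $b_n$ and an orthogonal matrix $O_n$, and set

$$\tilde v_n=r_n^{-\gamma}v_n,\qquad\tilde\rho_n=\rho_n/r_n.$$

Then $|\tilde v_n|\le\tilde\rho_n^\gamma$, and $|\tilde v_n(x_n)|=1$ at the image $x_n$ of $t_n$. Inequality (3) holds with $r=r_n$, and (a)–(c) keep their form. By (a), the rescaled $F_n$ tend to zero in $L_1$ on every compact set on which $\tilde\rho_n\approx1$.

*Case 2: $|\delta(t_n)|/r_n\to\infty$.* Then $t_n\in K$ and $r_n=h_n$. With $b_n=t_n$ we have $\tilde\rho_n=1$ on any fixed ball for large $n$. Lemma 1 yields a limit $v$ with $|v|\le1=|v(0)|$. By (b) and (5), $\int_{B_R}v^2\le CR^{d-4}$ for all $R$. Hence $v=0$, a contradiction.

In the last two cases $|\delta(t_n)|/r_n$ is bounded. Let $b_n\in\Gamma$ be nearest to $t_n$, and let the $x_d$-axis point along the outer normal of $K$. Then $\delta/r_n\to x_d$ locally uniformly, and we may assume $x_n\to x_\infty$.

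*Case 3: $\ell_n/r_n\to0$.* Then $|\delta(t_n)|\ge r_n$, so $x_\infty$ lies in one of the open half-spaces $D=\{\pm x_d>0\}$. If $t_n\in K$, then also $h_n\ge r_n$. For either sign we get $\tilde\rho_n\approx1$ on compact subsets of $D$. The limit is a nonzero subsolution in $D$ with $|v|\le|x_d|^\gamma$. This contradicts Lemmas 2 and 3.

*Case 4: $\ell_n/r_n\to\varepsilon\in\,]0,1]$.* The limit is a nonzero subsolution in $\mathbb R^d$ with $|v|\le(1+|x|)^\gamma$. Combining (c) with (5) before passing to the limit, we find

$$
\int_{B_R\cap\{|x_d|<\varepsilon\}}v^2\le C\varepsilon^4R^{-4}\int_{B_{6R}}v^2\qquad\forall R\ge1. \tag{11}
$$

Fix $\gamma'\in\,]\gamma,3/2[$. The function $R^{-\gamma'}\sup_{B_R}|v|$ tends to zero as $R\to\infty$. Let $R_j$ maximize it on $[j,\infty[$, and set

$$w_j=v(R_j\,\cdot)\big/\sup_{B_{R_j}}|v|.$$

Then $\sup_{B_1}|w_j|=1$, and $\sup_{B_R}|w_j|\le R^{\gamma'}$ for $R\ge1$. By Lemma 1 a subsequence converges to a subsolution $w$ with the same two properties.

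The function $w_j$ satisfies (11) with $\varepsilon_j=\varepsilon/R_j$ in place of $\varepsilon$. We use the one-dimensional inequality

$$\phi(0)^2+\varepsilon_j^2\phi'(0)^2\le C\int_{-\varepsilon_j}^{\varepsilon_j}\big(\varepsilon_j^{-1}\phi^2+\varepsilon_j^3\phi''^2\big).$$

It shows that the integral of $w_j^2+\varepsilon_j^2(\partial_dw_j)^2$ over any bounded part of $\{x_d=0\}$ is $O(\varepsilon_j^3)$. Hence the traces of $w$ and $\partial_dw$ vanish on this hyperplane. Lemma 3, applied on both sides, gives $w=0$, a contradiction. □

## 4 Barrier regularization and the central path

From now on we fix $5/3<q<3$. For $\mu>0$ let $y(\mu)\in H$ be the unique minimizer of

$$\tfrac12a(y,y)-(y_d,y)+\int_\Omega\frac{\mu^q}{(q-1)s^{q-1}}\,dt,$$

where the integrand is $+\infty$ for $s\le0$. These minimizers form the central path of [12,13]. We write $\lambda_\mu(s)=(\mu/s)^q$. The following facts are known from [12]. We include the short proof.

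**Lemma 4** *There is a measure $\zeta\ge0$, supported in $\{s(\mu)=0\}$, such that $\Lambda=\lambda_\mu(s(\mu))\,dt+\zeta$ is finite and*

$$
a(y(\mu),z)-(y_d,z)=\int z\,d\Lambda\qquad\forall z\in H. \tag{12}
$$

*For $\mu$ in a bounded interval,*

$$
\|y(\mu)-y_*\|_a^2\le\int s(\mu)\,\lambda_\mu(s(\mu))\le C\mu. \tag{13}
$$

*Proof* Let $s=s(\mu)$ and $\lambda=\lambda_\mu(s)$. One-sided variations and monotone convergence give $a(y(\mu),z)-(y_d,z)-\int\lambda z\ge0$ for $0\le z\in H$. Since $1\in H$, we have $\lambda\in L_1$, and this positive functional is a measure $\zeta$. Two-sided variations show that $\zeta$ vanishes on $\{s>0\}$.

Let $E=\|y(\mu)-y_*\|_a$. By (2) and (12),

$$E^2=\int(s-s_*)\,d(\Lambda-\lambda_*)\le\int s\lambda.$$

Moreover, $s\lambda=\mu\lambda^{1-1/q}\le\mu(1+\lambda)$, and $z=1$ in (12) gives $\int\lambda\le C(1+E)$. Thus $E$ is bounded, and (13) follows. □

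### 4.1 Pointwise distance to the solution

For $0<\nu\le1$ we define

$$\gamma=\frac4{q+1},\qquad\ell_\nu=\nu^{q/(3q-1)},\qquad h_\nu=\nu^{1/4},\qquad m_\nu=\nu^{q/(q+1)}\rho_\nu^\gamma,$$

where $\rho_\nu$ is given by (10) with $\ell_\nu\le h_\nu$. Our range of $q$ corresponds exactly to $1<\gamma<3/2$. Direct computation gives

$$
(\nu/m_\nu)^q=m_\nu\rho_\nu^{-4},\qquad m_\nu=\ell_\nu^3(\rho_\nu/\ell_\nu)^\gamma=\nu(\rho_\nu/h_\nu)^\gamma. \tag{14}
$$

The function $m_\nu$ is continuous and increasing in $\nu$, and $m_{N\nu}\le N^2m_\nu$ for $1\le N\le1/\nu$. By Assumption 1,

$$
s_*/m_\nu\approx(\delta/\ell_\nu)^{3-\gamma}\qquad\text{where }\delta\ge\ell_\nu. \tag{15}
$$

**Proposition 2** *For all sufficiently small $\mu$ we have $|y(\mu)-y_*|\le Cm_\mu$ on $\overline\Omega$.*

*Proof* Let $s=s(\mu)$, $\lambda=\lambda_\mu(s)$ and $v=s-s_*$. Let $\nu\ge\mu$ be the smallest number with $|v|\le m_\nu$. By (13) and $m_\nu\ge\ell_\nu^3$, it exists for small $\mu$ and tends to zero with $\mu$. It suffices to show $\nu\le C\mu$. We may assume $\nu>\mu$, so that $\max|v|/m_\nu=1$. We drop the index $\nu$ from $\ell,h,\rho,m$.

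We test (2) and (12) with $\omega v$. Since $s\zeta=0$, $s_*\lambda_*=0$ and $s_*\Lambda\ge0$, we obtain (3) with

$$P=s\lambda_*,\qquad F=s\lambda.$$

We verify the hypotheses of Theorem 1.

*(a)* We claim that, with $\rho$ and $m$ evaluated at $t$,

$$
\int_{Q_t}\lambda\le C\rho^d(\nu/m)^q=Cm\rho^{d-4}. \tag{16}
$$

By (15) there is $R_0\ge1$ such that $s_*\ge2m$, and hence $s\ge m$, wherever $\delta\ge R_0\ell$. This proves (16) if $\delta(t)\ge2R_0\ell$.

Otherwise $B=B(t,\rho/2)$ lies in $\Omega$. Let $z$ be a standard cutoff for $Q_t\subset B$. Then

$$\int_{Q_t}\lambda\le\lambda_*(B)+\int v\,Lz\le\lambda_*(B)+Cm\rho^{d-4}.$$

By (14) we have $m\rho^{-4}\ge c$ at such points, which bounds the volume part of $\lambda_*(B)$. If $B$ meets $\Gamma$, then $\rho=\ell$, and the surface part is at most $C\ell^{d-1}=Cm\rho^{d-4}$. This proves (16).

Hölder's inequality now yields

$$\int_{Q_t}F=\mu\int_{Q_t}\lambda^{1-1/q}\le C\mu\rho^d(\nu/m)^{q-1}=C\frac\mu\nu\,m^2\rho^{d-4}.$$

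So (a) holds with $\eta=C(\mu/\nu)^{1/2}\nu^{q/(q+1)}$.

*(b)* On $K$ we have $0\le v=s\le m\le\nu=h^4$. Hence $h^{-4}v^2\le s\le Cfs$.

*(c)* For $b\in\Gamma$ with normal $n$, let $\phi(x)=\ell^{-3}v(b+\ell xn)$ for $|x|\le1$. Then $|\phi|\le1$ and $\phi(x)\ge-C|x|^3$, because $v\ge-s_*$. For almost every $b$ we have $\phi\in H^2$, and we claim

$$
\int_{-1}^1\phi^2\le C\Big(\int_{-1}^1\phi''^2+\phi(0)\Big). \tag{17}
$$

Let $e>0$ be any upper bound for the bracket. If $e\ge1$, then $\int\phi^2\le2e$. If $e<1$, we use

$$|\phi(x)-\phi(0)-\phi'(0)x|\le e^{1/2}|x|^{3/2}.$$

At $x=\pm e^{1/3}$ the lower bound on $\phi$ gives $|\phi'(0)|e^{1/3}\le Ce$. Hence $|\phi|\le Ce^{1/2}$, and (17) follows.

In the original variables, (17) reads $\ell^{-4}\int v^2\le C\big(\int(\partial_n^2v)^2+s(b)\big)$ on the normal segment through $b$. We integrate over the part of $\Gamma$ in a ball of radius $2R$ and use $g_\Gamma\ge c$. This gives (c).

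Theorem 1 now yields $1=\max|v|/m\le C(\mu/\nu)^{1/2}$. □

### 4.2 Strict feasibility

The matching lower bound uses the difference quotient argument of Frehse [5] on the local scale.

**Proposition 3** *There is $\mu_1>0$ such that $s(\mu)\approx m_\mu+s_*$ on $\overline\Omega$ for all $\mu\le\mu_1$. In particular, $y(\mu)$ is strictly feasible for these $\mu$.*

*Proof* We drop the index $\mu$. The upper bound follows from Proposition 2. By (15), so does the lower bound where $\delta\ge R_1\ell$, for a large fixed $R_1$.

Let $\delta(t)\le R_1\ell$, and evaluate $\rho$ and $m$ at $t$. On $B(t,\rho/2)$ we have $\delta\le2R_1\ell$, and thus $s_*\le Cm$. So $S(x)=s(t+\rho x)/m$ satisfies $0\le S\le C$ on $B_{1/2}$, and it remains to show $S(0)\ge c$. By (12) and (14),

$$
L_\rho S+\tilde f=\tilde\Lambda:=S^{-q}dx+\tilde\zeta\quad\text{in }B_{1/2}. \tag{18}
$$

Here $\tilde\zeta\ge0$ is supported in $\{S=0\}$, and $\tilde f=\rho^4f/m$ is uniformly bounded.

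Testing (18) with cutoff functions bounds $\tilde\Lambda$ on compact subsets of $B_{1/2}$. Testing with $\chi^4S$ and using (4) then bounds $S$ in $H^2_{loc}$.

Let $D_\tau$ be a difference quotient and $w=D_\tau S$. The measure $w\,D_\tau\tilde\Lambda$ is nonpositive, because $S^{-q}$ is decreasing in $S$ and $S\tilde\zeta=0$. Therefore

$$a_\rho(w,\chi^4w)\le\Big|\int\tilde f\,D_{-\tau}(\chi^4w)\Big|\le C\|\chi^2w\|_{H^1}.$$

By (4), $S$ is bounded in $H^3(B_{1/4})$, and hence in $C^{1,1/2}$. By (18), $\tilde\Lambda$ is bounded in $H^{-1}(B_{1/4})$.

Suppose that $S(0)\le R^{3/2}$ for some $0<R\le1/8$. From $S\ge0$ and $S(x)+S(-x)\le2S(0)+C|x|^{3/2}$ we get $S\le CR^{3/2}$ on $B_R$. Testing $\tilde\Lambda$ with a cutoff for $B_R\subset B_{2R}$ gives

$$cR^{d-3q/2}\le\tilde\Lambda(B_R)\le CR^{d/2-1}.$$

Since $3q>5\ge d+2$, this fails for a sufficiently small fixed $R$. Thus $S(0)\ge c$. □

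## 5 A linearly convergent Newton path-following method

We fix $\mu_0>0$ such that $y(\mu)$ is strictly feasible for all $\mu\le\mu_0$. By Proposition 3, every sufficiently small $\mu_0$ has this property.

For a strictly feasible $y\in C(\overline\Omega)$, the Newton step $y_+=N(y;\mu)\in H$ is the unique solution of

$$
a(y_+,z)-(y_d,z)=\int\lambda_\mu(s)\Big(1-q\,\frac{s_+-s}s\Big)z\qquad\forall z\in H. \tag{19}
$$

With the control $u_+=Ay_+$ and the adjoint state $p_+=\alpha u_+$, this is the extended Newton step of [13, Proposition 3]. It does not depend on the previous adjoint state.

### 5.1 The inverse of the linearization

Let $V_\mu=q\lambda_\mu(s(\mu))/s(\mu)$. For $g\in L_\infty(\Omega)$ let $v\in H$ solve

$$
a(v,z)+\int V_\mu vz=\int V_\mu s(\mu)\,g\,z\qquad\forall z\in H, \tag{20}
$$

and set $T_\mu g=v/s(\mu)$.

**Theorem 2** *There are $\kappa\ge1$ and $C$ such that, for all $\mu\in\,]0,\mu_0]$ and $\|g\|_\infty\le1$,*

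$$\|T_\mu g\|_\infty\le\kappa,\qquad\|v\|_\infty\le C\mu^{q/(q+1)},\qquad\|v\|_a\le C\sqrt\mu.$$

*Moreover,*

$$
\|\log s(\mu)-\log s(\nu)\|_\infty\le\kappa\log(\mu/\nu)\qquad\text{for }0<\nu\le\mu\le\mu_0. \tag{21}
$$

*Proof* The strictly feasible states form an open subset of $H$, and the left hand side of (20) is coercive. By the implicit function theorem, $\mu\mapsto y(\mu)$ is continuously differentiable on $]0,\mu_0]$.

Let $s=s(\mu)$. Testing (20) with $\omega v$ and applying Young's inequality gives (3) with

$$dP=\tfrac12V_\mu v^2\,dt,\qquad F=\tfrac12V_\mu s^2=\tfrac q2\,s\lambda_\mu(s).$$

The choice $\omega=1$ and (13) yield the bound on $\|v\|_a$. On compact subintervals of $]0,\mu_0]$ we have $s\ge c$, so there the other two bounds follow as well.

For small $\mu$, Proposition 3 and (14) give

$$F\le C\mu^qm_\mu^{1-q}=Cm_\mu^2\rho_\mu^{-4}\ \text{ on }\overline\Omega,\qquad V_\mu\ge c\rho_\mu^{-4}\ \text{ on }\{\delta\le\ell_\mu\}.$$

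The first estimate implies hypothesis (a) of Theorem 1 with $\eta=C\mu^{q/(q+1)}$. The second implies (b) and (c). Hence $|v|\le Cm_\mu$, which is bounded both by $Cs$ and by $C\mu^{q/(q+1)}$.

Finally, differentiating (12) shows that $\mu\,\partial_\mu y(\mu)$ solves (20) with $g=1$. Thus $|\mu\,\partial_\mu\log s(\mu)|\le\kappa$, which gives (21). □

### 5.2 A uniform radius of convergence for Newton's method

We measure the distance to the central path by the relative errors $e=s/s(\mu)-1$ and $e_+=s_+/s(\mu)-1$.

**Proposition 4** *There is $C_N\ge2$, independent of $\mu\in\,]0,\mu_0]$, such that $\|e\|_\infty\le1/C_N$ implies*

$$\|e_+\|_\infty\le C_N\|e\|_\infty^2,\qquad\|y_+-y_*\|_\infty\le C\mu^{q/(q+1)},\qquad\|y_+-y_*\|_a\le C\sqrt\mu.$$

*Proof* Subtract (12) from (19) and add $\int V_\mu(y_+-y(\mu))z$ to both sides. Then $v=y_+-y(\mu)$ solves (20) with $g=E_1(e)+E_2(e)e_+$, where

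$$E_1(e)=\frac{(1+e)^{-q}-1}q+e(1+e)^{-q-1},\qquad E_2(e)=1-(1+e)^{-q-1}.$$

For $|e|\le1/2$ we have $|E_1(e)|\le C_qe^2$ and $|E_2(e)|\le C_q|e|$, with $C_q=(q+1)2^{q+2}$. Set $C_N=2\kappa C_q$. By Theorem 2,

$$\|e_+\|_\infty=\|T_\mu g\|_\infty\le\kappa C_q\|e\|_\infty^2+\tfrac12\|e_+\|_\infty.$$

This proves the first estimate, and it implies $\|g\|_\infty\le1$. The other two estimates follow from Theorem 2, Proposition 2 and (13). □

### 5.3 Linear convergence of the path-following algorithm

We can now analyze Algorithm 1 of [13].

**Algorithm 1**

> select $\mu_0>0$ and a strictly feasible $y_0$
>
> for $k=0,1,\dots$
>
> $\qquad y_{k+1}:=N(y_k;\mu_k),\quad u_{k+1}:=Ay_{k+1}$
>
> $\qquad$ select $\mu_{k+1}$

**Theorem 3** *Suppose that problem (1) satisfies Assumption 1 and that $5/3<q<3$. Let the central path be strictly feasible on $]0,\mu_0]$, which holds for all sufficiently small $\mu_0$. Then there are $\theta\in\,]0,1[$, $\sigma\in[1/2,1[$ and $C$ with the following property. If*

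$$\|s_0/s(\mu_0)-1\|_\infty\le\theta\qquad\text{and}\qquad\sigma\mu_k\le\mu_{k+1}\le\mu_k\quad\forall k,$$

*then all iterates of Algorithm 1 are strictly feasible, and for $k\ge1$*

$$
\|u_k-u_*\|_{L_2}\le C\sqrt{\mu_k},\qquad\|y_k-y_*\|_\infty\le C\mu_k^{q/(q+1)}. \tag{22}
$$

*In particular, for $\mu_k=\sigma^k\mu_0$ the iterates converge R-linearly, and an error $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ Newton steps.*

*Proof* Choose $0<\theta\le1/(4C_N)$ and $\sigma=\exp(-\theta/(2\kappa))$. We show $\|s_k/s(\mu_k)-1\|_\infty\le\theta$ by induction. If this holds for $k$, then Proposition 4 gives

$$
\|s_{k+1}/s(\mu_k)-1\|_\infty\le\theta/4. \tag{23}
$$

By (21), the quotient $s(\mu_k)/s(\mu_{k+1})$ lies between $e^{-\theta/2}$ and $e^{\theta/2}$. Since $\theta\le1/8$,

$$1-\theta\le(1-\theta/4)e^{-\theta/2}\le\frac{s_{k+1}}{s(\mu_{k+1})}\le(1+\theta/4)e^{\theta/2}\le1+\theta.$$

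This completes the induction. Now (22) follows from Proposition 4 and $\mu_{k-1}\le2\mu_k$. □

*Remark 1* Our proof gives no value for $\sigma$, but none is needed to run the method. For $j=1,2,\dots$ use the reduction factor $1-2^{-j}$, and restart from $(y_0,\mu_0)$ with the next $j$ whenever $\|(s_+-s)/s\|_\infty>1/3$.

In an accepted step, the density $\lambda_+$ on the right of (19) satisfies $0\le\lambda_+\le2\lambda_\mu(s)$, and $0<s_+\le2s$. Hence $s_+\lambda_+\le4\mu(1+\lambda_+)$, and the proof of (13) gives $\|y_+-y_*\|_a\le C\sqrt\mu$. If $y_0$ is as in Theorem 3, then by (23) no restart occurs once $1-2^{-j}\ge\sigma$. The total number of steps is again $O(\log(1/\varepsilon))$.

## 6 Pointwise damping and a limit to the rate

Let $\Phi(s)=s-\lambda_\mu(s)$. This is an increasing concave bijection from $]0,\infty[$ onto $\mathbb R$. The pointwise damping of [13, Sect. 5] keeps $u_+=Ay_+$ and replaces $s_+$ by a positive function $s_D$. Where $s_+\ge s$, it sets $s_D=s_+$. Elsewhere, $s_D\in[s_+,s]$ solves

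$$
\Phi(s_D)=\Phi(s)+\Phi'(s)(s_+-s). \tag{24}
$$

**Theorem 4** *Under the assumptions of Theorem 3, its conclusions hold for the pointwise damped algorithm, possibly with other constants $\theta$, $\sigma$ and $C$.*

*Proof* Let $\|e\|_\infty\le\theta\le1/(8C_N)$, so that $\|e_+\|_\infty\le\theta/8$. Where $s_+<s$, Taylor's formula and (24) give

$$0\le s_D-s_+\le\frac{\lambda_\mu''(s_+)}{2|\lambda_\mu'(s)|}(s-s_+)^2\le C\theta|s-s_+|.$$

For small $\theta$ the last term is at most $|s-s_+|/9\le\theta s(\mu)/8$. So (23) remains true, and the induction and the estimate for $u_k$ are unchanged. For the states we obtain

$$\|y_{k+1}-y_*\|_\infty\le C\mu_k^{q/(q+1)}+\tfrac19\|y_k-y_*\|_\infty.$$

Since $\mu_{k+1}\ge\mu_k/2$, induction gives (22). □

We finally show that the linear rate cannot be improved in any neighborhood of the form

$$
M^{-1}s(\mu_k)\le s_{k+1}\le M\,s(\mu_k)\qquad\forall k, \tag{25}
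$$

however large $M$ is. The iterates of Theorems 3 and 4 satisfy (25). So do those constructed in [13, Theorem 5], by [13, (32)].

**Theorem 5** *Suppose that Assumption 1 holds and that $5/3<q<3$. Let $\mu_k\downarrow0$, and let the iterates of Algorithm 1, with or without pointwise damping, satisfy (25). Then $\inf_k\mu_{k+1}/\mu_k>0$, and there are $c,\tau>0$ with $\|y_k-y_*\|_\infty\ge c\tau^k$ for all $k\ge1$.*

*Proof* At a fixed interior point of $K$, Proposition 3 and (25) give $y_{k+1}-y_*=s_{k+1}\ge c\mu_k$. It therefore suffices to prove the first assertion.

Suppose that $\nu/\mu\to0$ along a subsequence, where $\nu=\mu_k$ and $\mu=\mu_{k-1}$. Write $s=s_k$, $\ell=\ell_\nu$ and $V=q\lambda_\nu(s)/s$. Near $K$, the undamped step satisfies

$$
Ls_+=(1+q)\lambda_\nu(s)-f-Vs_+. \tag{26}
$$

Fix $b\in\Gamma$ and use coordinates $t=b+\ell x$, with the $x_d$-axis along the outer normal of $K$. Since $\ell/\ell_\mu\to0$, every fixed ball $B_R$ eventually lies in the layer $|\delta|\le\ell_\mu$. On $B_R$, Proposition 3 and (25) then give

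$$s\approx\ell_\mu^3,\qquad\ell^{-3}s_{k+1}\approx w(x):=(1+|x_d|)^\gamma+(x_d)_+^3.$$

With $\Theta=1+(\nu/\mu)^q\ell_\mu^{-4}$ it follows that

$$
1+V\approx\Theta,\qquad\ell^4\Theta\to0,\qquad\ell\lambda_\nu(s)\to0\quad\text{uniformly on }B_R. \tag{27}
$$

The constants in these equivalences do not depend on $R$.

Without damping we set $Z=\ell^{-3}s_+$, so that $Z\approx w$.

With damping we have $s_D=s_{k+1}<s$ on $B_R$ for large $k$, so (24) applies there with parameter $\nu$. It reads

$$(1+V)s_+=(1+q)\lambda_\nu(s)+s_D-\lambda_\nu(s_D).$$

Since $\ell\lambda_\nu(s_D)=(\ell^{-3}s_D)^{-q}$, the function $Z=-\ell\Theta s_+$ satisfies $Z\approx w^{-q}$ on $B_R$ for large $k$.

In both cases $Z$ is locally bounded, and (26) and (27) show that $L_\ell Z\to0$ locally uniformly. By Lemma 1, with $F=|Z\,L_\ell Z|$, a subsequence converges locally uniformly. The limit is biharmonic in $\mathbb R^d$ and is comparable to $w$ or to $w^{-q}$. It has polynomial growth and is therefore a polynomial.

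On the negative $x_d$-axis, however, $w$ grows with the noninteger exponent $\gamma$, while $w^{-q}$ is positive and tends to zero. No polynomial is comparable to either function. □

## 7 Conclusion

For the elliptic model problem with a regular active set and barriers of order $5/3<q<3$, the path-following method of [13] converges linearly in function space. Measured relative to the slack, both the radius of convergence of Newton's method and the speed of the central path with respect to $\log\mu$ are controlled independently of $\mu$. Under the same assumptions, and in the neighborhoods (25), pointwise damping does not make the rate superlinear. This does not conflict with the superlinear behavior reported in [13], which was observed on a fixed mesh with the logarithmic barrier.

The barrier orders $1\le q\le5/3$ and $q\ge3$ are not covered by our analysis, because the exponent $4/(q+1)$ then leaves the range of Theorem 1. Active sets with lower dimensional parts or singular boundary points would also require a different description of the boundary layer.
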